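\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,mathtools}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mse}{mse}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\kl}{kl}
\newcommand{\DKL}[2]{D_\text{KL}\bigl(#1 \Vert #2\bigr)}
\newcommand{\lo}{\underline{m}}
\newcommand{\up}{\overline{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Sharp MMSE Bounds Under Kullback--Leibler Divergence Constraints on the Input and the Channel of an Arbitrary Reference Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum mean squared error (MMSE) is bounded over all models whose input distribution, channel, and joint distribution are within three given Kullback--Leibler divergences of a reference model. The reference may be discrete, singular, or heavy-tailed. The lower bound is a single-letter genie bound in which side information is paid for in divergence, and it is the best bound valid at all block lengths. For a single divergence ball it reduces to a scalar optimization and, if the output is atomless, is exact at block length one. This contains the bounds of Fau\ss{}, Dytso, and Poor, which require a single ball and a Gaussian reference. For Gaussian references the new bounds are given by convex programs, and each strictly improves on its predecessor for all but at most one split of the divergence between input and channel. The convex program also decides, in every dimension, whether the smallest MMSE is attained by a Gaussian distribution. In white Gaussian noise this gives an explicit signal-to-noise ratio above which Gaussian inputs are not extremal.
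\end{abstract}

\section{Introduction and Problem Formulation}
\label{sec:problem}

The minimum mean squared error (MMSE) is the standard benchmark of Bayesian estimation, but it is rarely available in closed form. Lower bounds are traditionally derived from hypothesis tests \cite{ZZ}, from the Cauchy--Schwarz inequality \cite{WW}, or by letting a genie reveal side information \cite{Flam}. Upper bounds usually come from suboptimal estimators.

Another approach is to optimize the MMSE over a neighborhood of a tractable model. Fau\ss{}, Dytso, and Poor \cite{FDP}, see also \cite{FDP23}, found the smallest and the largest MMSE in a Kullback--Leibler (KL) divergence ball around a jointly Gaussian distribution. The maximization goes back to \cite{LN}. It is a concave problem and has been extended to other divergences \cite{Zorzi}, to Wasserstein balls \cite{Nguyen}, and to separate KL balls for independent Gaussian noise sources \cite{Fochesato}. The minimization is not convex, and less is known about it. For a known additive Gaussian channel, \cite{SSP} states that a Gaussian input is the minimizer, while the journal version \cite{TSP} presents only its upper bound as tight.

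The bounds in \cite{FDP} are attained, but they have two limitations. First, the reference must be Gaussian, which excludes all discrete models. Other references and other cost functions are listed there as open problems. Second, only the sum of the input divergence and the channel divergence is used, although the examples in \cite{FDP} compute the two separately. This paper removes both limitations. It also determines exactly when Gaussian distributions remain extremal, and thereby when the statement in \cite{SSP} is correct.

Let $P_0$ be any distribution of $(X,Y)\in\mathbb{R}^K\times\mathbb{R}^M$. For a second distribution $P$ and a measurable estimator $f$, let
\begin{equation}
 \mse(f,P)\coloneqq E_P\bigl[\lVert X-f(Y)\rVert^2\bigr],
\end{equation}
and let $\mmse_{X|Y}(P)$ be the infimum over $f$. The input, channel, and joint divergences of $P$ are
\begin{align}
 D_X(P)&\coloneqq\DKL{P_X}{P_{0,X}},\\
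 D_{Y|X}(P)&\coloneqq E_P\bigl[\DKL{P_{Y|X}}{P_{0,Y|X}}\bigr],\\
 D_{XY}(P)&\coloneqq\DKL{P}{P_0}=D_X(P)+D_{Y|X}(P).
\end{align}
The same symbols are used for blocks $(X^n,Y^n)$, with reference $P_0^{\otimes n}$. Let $\cP_n$ be the set of all block distributions, memoryless or not, such that
\begin{equation}
 D_X(P)\le n\eps_1,\quad D_{Y|X}(P)\le n\eps_2,\quad D_{XY}(P)\le n\eps .
 \label{eq:constraints}
\end{equation}
Throughout, $\eps_1>0$, $\eps_2\ge0$, and
\begin{equation}
 \max\{\eps_1,\eps_2\}\le\eps\le\eps_1+\eps_2<\infty,
 \label{eq:radii}
\end{equation}
which can be arranged by lowering redundant radii. The quantities of interest are
\begin{align}
 \lo_n&\coloneqq\inf_{P\in\cP_n}\tfrac1n\mmse_{X|Y}(P),\\
 \up_n&\coloneqq\sup_{P\in\cP_n}\tfrac1n\mmse_{X|Y}(P).
\end{align}
The setting of \cite{FDP} is $n=1$, $\eps_1=\eps_2=\eps$, and $P_0$ Gaussian. A known channel corresponds to $\eps_2=0$.

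Section~\ref{sec:main} contains the results and Section~\ref{sec:proof} their proofs. Their scope and the origin of the methods are the subject of Section~\ref{sec:discussion}. Examples follow in Section~\ref{sec:examples} and open questions in Section~\ref{sec:conclusion}.

\section{Main Results}
\label{sec:main}

The known case is recalled first. For a positive definite matrix $\Sigma$ with a $K\times K$ upper left block, write
\begin{equation}
 \Sigma=\begin{bmatrix}A&B\\B^\text{T}&C\end{bmatrix},\qquad
 \Xi\coloneqq A-BC^{-1}B^\text{T}.
\end{equation}
Subscripts, accents, and arguments of $\Sigma$ are inherited by $A$, $B$, $C$, and $\Xi$. Let $P_0=\cN(\mu_0,\Sigma_0)$. Let $\Sigma_\pm$ have blocks $B_0$, $C_0$ and Schur complement $\Xi_\pm=(\Xi_0^{-1}+\gamma_\pm I_K)^{-1}$, where $\gamma_-<0<\gamma_+$ are determined by $D_{XY}(\cN(\mu_0,\Sigma_\pm))=\eps$. By \cite[Thm.~1]{FDP}, $D_{XY}(P)\le\eps$ implies
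\begin{equation}
 \tr\Xi_+\le\mmse_{X|Y}(P)\le\tr\Xi_- .
 \label{eq:old}
\end{equation}

Now let $P_0$ be arbitrary. A \emph{genie model} is a distribution $Q$ of $(U,X,Y)$, with $U$ in a standard Borel space, whose cost
\begin{equation}
 c(Q)\coloneqq D_{XY}(Q)+I(U;X|Y)
\end{equation}
is finite. Divergences of $Q$ refer to its $(X,Y)$ marginal. The input cost and the channel cost of $Q$ are
\begin{align}
 c_1(Q)&\coloneqq D_X(Q)+\bigl[I(U;X|Y)-H(Y|X)\bigr]^+,\\
 c_2(Q)&\coloneqq D_{Y|X}(Q)+I(U;Y|X).
\end{align}
Here $H(Y|X)\coloneqq E_Q[-\log Q_{Y|X}(\{Y\})]\in[0,\infty]$ is the discrete conditional entropy, so that $c_1=D_X$ for atomless channels. Define
\begin{multline}
 \lo\coloneqq\inf\bigl\{\mmse_{X|UY}(Q):\\
 c_1(Q)\le\eps_1,\ c_2(Q)\le\eps_2,\ c(Q)\le\eps\bigr\}.
 \label{eq:genie}
\end{multline}

\begin{theorem}[Arbitrary reference]
\label{th:general}
For every $P_0$, every $n$, and every $P\in\cP_n$,
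\begin{equation}
 \lo\le\tfrac1n\mmse_{X|Y}(P)\le\up_1 .
\end{equation}
Both constants are optimal: $\up_n=\up_1$ for all $n$, and
\begin{equation}
 \lim_{n\to\infty}\lo_n=\inf_n\lo_n=\lo .
 \label{eq:sharp}
\end{equation}
Moreover, $\lo_n=\lo$ for every $n\ge1$ if
\begin{enumerate}
\item[(a)] $\eps_1=\eps_2=\eps$ and $P_{0,Y}$ is atomless, or
\item[(b)] $\eps_2=\eps$ and $P_{0,Y|X}$ is almost surely atomless.
\end{enumerate}
\end{theorem}

For a single ball, one scalar parameter suffices, as in \eqref{eq:old}. Let $G_\gamma(y)$ be the supremum (for $\gamma>0$) or the infimum (for $\gamma<0$) over $z\in\mathbb{R}^K$ of
\begin{equation}
 E_{P_0}\bigl[e^{-\frac\gamma2\lVert X-z\rVert^2}\,\big|\,Y=y\bigr],
 \label{eq:partition}
\end{equation}
and let $\Lambda(\gamma)\coloneqq-\log E_{P_0}[G_\gamma(Y)]\in[-\infty,\infty)$.

\begin{theorem}[Single ball]
\label{th:ball}
If $\eps_1=\eps_2=\eps$, then for every $P_0$
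\begin{equation}
 \lo=\sup_{\gamma>0}\frac{2(\Lambda(\gamma)-\eps)}{\gamma},\qquad
 \up_1=\inf_{\gamma<0}\frac{2(\Lambda(\gamma)-\eps)}{\gamma}.
 \label{eq:ball}
\end{equation}
\end{theorem}

For Gaussian $P_0$ one has $2\Lambda(\gamma)=\log\det(I_K+\gamma\Xi_0)$ where $\Lambda$ is finite, and \eqref{eq:ball} gives back \eqref{eq:old}. To treat three radii in the Gaussian case, let $d_1(\Sigma)$ and $d_2(\Sigma)$ be the input and channel divergences of $\cN(\mu_0,\Sigma)$, and put
\begin{equation}
 d(\Sigma,\Omega)\coloneqq d_1(\Sigma)+d_2(\Sigma)+\frac12\log\frac{\det\Xi}{\det\Omega}.
\end{equation}
Let $\mathcal{C}$ be the set of pairs of positive definite matrices $(\Sigma,\Omega)$ with
\begin{equation}
 \Omega\preceq\Xi,\quad d_1(\Sigma)\le\eps_1,\quad d_2(\Sigma)\le\eps_2,\quad d(\Sigma,\Omega)\le\eps .
 \label{eq:C}
\end{equation}

\begin{theorem}[Gaussian reference]
\label{th:gauss}
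Let $P_0=\cN(\mu_0,\Sigma_0)$ with $\Sigma_0\succ0$.
\begin{enumerate}
\item The set $\mathcal{C}$ is convex and compact, and
\begin{equation}
 \lo=\min_{\mathcal{C}}\tr\Omega,\qquad \up_1=\max_{\mathcal{C}}\tr\Omega .
 \label{eq:program}
\end{equation}
\item It holds that $\lo\ge\tr\Xi_+$, with equality if and only if $\cN(\mu_0,\Sigma_+)\in\cP_1$. Likewise $\up_1\le\tr\Xi_-$, with equality if and only if $\cN(\mu_0,\Sigma_-)\in\cP_1$. Hence each bound in \eqref{eq:old} is strictly improved for all but at most one split $\eps=\eps_1+\eps_2$.
\item A Gaussian distribution minimizes the MMSE over $\cP_1$ if and only if the minimum in \eqref{eq:program} is attained by a pair with $\Omega=\Xi$. In that case $\lo_n=\lo$ for every $n\ge1$.
\end{enumerate}
\end{theorem}

\section{Proof of the Main Results}
\label{sec:proof}

Standard properties of the KL divergence are used freely \cite{PW}. Define $D_Y$ and $D_{X|Y}$ by exchanging the roles of $X$ and $Y$, so that $D_{XY}=D_Y+D_{X|Y}$. For a further random variable $S$, let $D_\bullet(P|S)$ be the average of $D_\bullet(P_{XY|S})$. Then
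\begin{equation}
\begin{aligned}
 D_X(P|S)&=D_X(P)+I(S;X),\\
 D_{Y|X}(P|S)&=D_{Y|X}(P)+I(S;Y|X),
\end{aligned}
\label{eq:comp}
\end{equation}
and the same holds with $X$ and $Y$ exchanged. In particular,
\begin{equation}
\begin{aligned}
 c_2(Q)&=D_{Y|X}(Q|U),\\
 c(Q)&=D_Y(Q)+D_{X|Y}(Q|U).
\end{aligned}
\label{eq:costs}
\end{equation}
In a \emph{labeled mixture} of genie models, the index of the component is appended to $U$. Under such mixtures $c_2$, $D_{X|Y}(\cdot|U)$, and the MMSE are affine, while $D_X$, $D_Y$, and $c$ are convex.

Let $P^\circ$ be $P_0$ conditioned on $\lVert X\rVert\le T$, with $T$ so large that $D_X(P^\circ)<\eps_1$. It has $D_{Y|X}(P^\circ)=0$ and a finite MMSE, so $\lo$ and all $\lo_n$ are finite. The $l$th \emph{dyadic quantizer} of $Y$ has as its cells the dyadic cubes of side $2^{-l}$ in $[-l,l)^M$ and the complement of their union. The randomization lemma \cite[Lemma~3.22]{Kallenberg} is also needed: every probability kernel $s\mapsto\nu_s$ into a standard Borel space has a measurable representation $\psi(s,V)\sim\nu_s$ with $V$ uniform on $[0,1]$.

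The two lemmas below remove the genie. The first hides $U$ in the fine structure of the output, and the second encodes it in a channel code. Both produce a random distribution $P$ and a random estimator $\hat f$, and $\EE$ denotes the average over this randomness.

\begin{lemma}
\label{lm:hide}
Let $Q$ be a genie model and $m>\mmse_{X|UY}(Q)$. Let $r$ be the density of $Q$ with respect to $Q_{XY}Q_{U|Y}$, let $\bar Y=q(Y)$ take finitely many values, and put $\pi=Q_{\bar Y|X}(\{\bar Y\})$.
\begin{enumerate}
\item There is a random pair $(P,\hat f)$ with $\EE\mse(\hat f,P)<m$, $\EE D_{XY}(P)=c(Q)$, and
\begin{equation}
 \EE D_X(P)\le D_X(Q)+E_Q[\log(1+\pi r)].
 \label{eq:cover}
\end{equation}
\item If $Q_Y$ is atomless, then for every $\delta>0$ there is a $P$ with $\mmse_{X|Y}(P)\le m$ and $D_{XY}(P)\le c(Q)+\delta$. If $Q_{Y|X}$ is almost surely atomless, one can also require $\lvert D_X(P)-D_X(Q)\rvert\le\delta$.
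\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Fix an estimator $f(U,Y)$ with MSE below $m$, and write $\psi(y,V)\sim Q_{U|Y=y}$. Draw independent uniform variables $V_j$, one for each cell $j$ of $q$, and put $u(y)=\psi(y,V_{q(y)})$. Define
\[
 P_Y=Q_Y,\quad P_{X|Y=y}=Q_{X|U=u(y),Y=y},
\]
and $\hat f(y)=f(u(y),y)$. Both $D_{X|Y}(P)$ and $\mse(\hat f,P)$ are of the form
\begin{equation}
 \int\varphi(u(y),y)\,Q_Y(\mathrm{d}y)
 \label{eq:form}
\end{equation}
with a $Q$-integrable $\varphi\ge0$. The mean of \eqref{eq:form} is $E_Q[\varphi(U,Y)]$, which together with \eqref{eq:costs} gives the first two claims.

Since $\EE P=Q_{XY}$, \eqref{eq:comp} gives
\[
 \EE D_X(P)=D_X(Q)+\EE\DKL{P_X}{Q_X}.
\]
The density of $P_X$ with respect to $Q_X$ at $x$ is $\sum_j\pi_jg_j$. Here $\pi_j=Q(\bar Y=j|X=x)$, and $g_j$ is the average of $r(\psi(y,V_j),x,y)$ over $y\sim Q_{Y|X=x,\bar Y=j}$. For almost every $x$, the $g_j$ with $\pi_j>0$ are independent and have mean one. Conditioning the $j$th term on $V_j$ and applying Jensen's inequality gives
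\[
 \EE\Bigl[\sum_j\pi_jg_j\log\sum_k\pi_kg_k\Bigr]
 \le\sum_j\pi_j\,\EE\bigl[g_j\log(1+\pi_jg_j)\bigr].
\]
The map $g\mapsto g\log(1+\pi_jg)$ is convex, so the right side does not decrease when the average over $y$ is taken outside this map. Integration over $x$ then yields $E_Q[\log(1+\pi r)]$. This proves \eqref{eq:cover}.

For part 2, let $q$ run through the dyadic quantizers. If $\varphi\le T$, then \eqref{eq:form} is a sum of independent terms with total variance at most $T^2\max_jQ(\bar Y=j)$. This tends to zero when $Q_Y$ is atomless. By truncation in $L^1$, \eqref{eq:form} converges to its mean in probability for every integrable $\varphi$. The first two requirements therefore hold with probability tending to one.

If $Q_{Y|X}$ is atomless, then $\pi\to0$ almost surely. Also $\log(1+r)$ is integrable, because $E_Q[\log r]=I(U;X|Y)<\infty$. Dominated convergence gives $\EE\DKL{P_X}{Q_X}\to0$. By Pinsker's inequality and lower semicontinuity, $D_X(P)\ge D_X(Q)-\delta$ with probability tending to one. By Markov's inequality, $D_X(P)\le D_X(Q)+\delta$ with probability bounded away from zero. Hence some realization meets all requirements.
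\end{IEEEproof}

\begin{lemma}
\label{lm:code}
Let $Q$ be a genie model, $m>\mmse_{X|UY}(Q)$, and $\delta>0$. For some block length $n$ there is a random pair $(P,\hat f)$ with $\EE\mse(\hat f,P)\le nm$ and
\begin{align*}
 \EE D_{XY}(P)&\le n\bigl(c(Q)+\delta\bigr),\\
 \EE D_{Y|X}(P)&\le n(1+\delta)\,c_2(Q).
\end{align*}
\end{lemma}

\begin{IEEEproof}
Fix $f(U,Y)$ with MSE below $m$. Let $Q^T$ be $Q$ conditioned on $\lVert X\rVert\le T$. Conditioning multiplies $c_2$ and the MSE by at most $1/Q(\lVert X\rVert\le T)$. Moreover, as $T\to\infty$,
\[
 c(Q^T)\le\DKL{Q^T}{P_0Q_{U|Y}}\to\DKL{Q}{P_0Q_{U|Y}},
\]
and the limit equals $c(Q)$. So $X$ may be assumed bounded. Setting $f$ to zero where it is large and rounding it elsewhere makes its range finite. Then $f$ agrees, outside an event of arbitrarily small probability, with a function of $Y$ and a finite quantization of $U$ that has the same range. Quantizing $U$ increases neither $c$ nor $c_2$. It may thus be assumed that $U$ is finite, that the loss is bounded, and that the MSE is still below $m$.

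Put $R=[I(U;Y)-\delta/2]^+$ and draw $\lceil e^{nR}\rceil$ codewords $u^n(j)$ with independent $Q_U$-distributed letters. Under $P$, let $J$ be a uniform index and, given $J$, let the pairs $(X_i,Y_i)\sim Q_{XY|U=u_i(J)}$ be independent. By the random coding theorem \cite{PW}, there is a decoder $\hat J(Y^n)$ whose error probability, averaged over codebooks, tends to zero. (For $R=0$ there is only one codeword.) Hence $\hat f_i=f(u_i(\hat J),Y_i)$ meets the MSE requirement for large $n$, and $\EE I(J;Y^n)\ge nR-o(n)$ by Fano's inequality. Now \eqref{eq:comp} with $S=J$ gives
\begin{align*}
 \EE D_{Y|X}(P)&\le nD_{Y|X}(Q|U),\\
 \EE D_{X|Y}(P)&\le nD_{X|Y}(Q|U),\\
 \EE D_Y(P)&\le n\bigl(D_Y(Q)+I(U;Y)-R\bigr)+o(n).
\end{align*}
The claim follows from \eqref{eq:costs}.
\end{IEEEproof}

\subsection{Proof of the Lower Bound}
\label{ssec:lower}

Let $P\in\cP_n$ and $S_i=(X^{i-1},Y_{i+1}^n)$. Generate $(X^i,Y^n)$ in the following order. First draw $(S_i,Y_i)$. Then put $Y^{i-1}=\psi_i(S_i,Y_i,V_i)$ with an independent uniform $V_i$, using the randomization lemma. Finally draw $X_i$ from $P_{X_i|X^{i-1}Y^n}$. Let $Q_i$ be the distribution of $(U_i,X_i,Y_i)$ with $U_i=(S_i,V_i)$. By construction, $Y^n$ is a function of $(U_i,Y_i)$, and
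\begin{align}
 D_Y(Q_i|U_i)&=D_Y(Q_i|S_i),\label{eq:a}\\
 \textstyle\sum_iD_{X|Y}(Q_i|U_i)&=D_{X|Y}(P).\label{eq:b}
\end{align}
Let $Q$ be the uniform labeled mixture of the $Q_i$. Then $n\mmse_{X|UY}(Q)\le\mmse_{X|Y}(P)$, and it remains to show that $Q$ is feasible in \eqref{eq:genie}.

\emph{Joint cost.} The divergence from a product measure is superadditive. With convexity, this gives $nD_X(Q)\le D_X(P)$ and $nD_Y(Q)\le D_Y(P)$. By \eqref{eq:costs} and \eqref{eq:b},
\begin{equation}
 nc(Q)\le D_{XY}(P).
 \label{eq:joint}
\end{equation}

\emph{Channel cost.} Let $F_i\le D_{XY}(P)<\infty$ be the divergence between the distributions of $(X^i,Y_{i+1}^n)$ under $P$ and under $P_0^{\otimes n}$. The chain rule, \eqref{eq:comp}, and \eqref{eq:a} give
\begin{align*}
 F_i-F_{i-1}&=D_X(Q_i|S_i)-D_Y(Q_i|S_i)\\
 &\le D_X(Q_i|U_i)-D_Y(Q_i|U_i)\\
 &=D_{X|Y}(Q_i|U_i)-c_2(Q_i).
\end{align*}
All terms are finite, since $D_{XY}(Q_i|U_i)\le F_{i-1}+D_{X|Y}(P)$. As $F_0=D_Y(P)$ and $F_n=D_X(P)$, summing over $i$ yields
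\[
 nc_2(Q)\le D_{X|Y}(P)+D_Y(P)-D_X(P)=D_{Y|X}(P).
\]

\emph{Input cost.} If $H(Y|X)=\infty$ under $Q$, then $nc_1(Q)=nD_X(Q)\le D_X(P)$. Otherwise, quantize each output letter to $\bar Y_i$ by a dyadic quantizer. Since $H(\bar Y^n|X^n)\ge0$,
\begin{align*}
 D_{\bar Y|X}(P)&\le\textstyle\sum_iE_P\bigl[-\log P_{0,\bar Y|X=X_i}(\{\bar Y_i\})\bigr]\\
 &=n\bigl(D_{\bar Y|X}(Q)+H(\bar Y|X)\bigr).
\end{align*}
Refining the quantizer gives $D_{Y|X}(P)\le n(D_{Y|X}(Q)+H(Y|X))$. Combined with \eqref{eq:joint}, this shows
\[
 n\bigl(D_X(Q)+I(U;X|Y)-H(Y|X)\bigr)\le D_X(P).
\]
So $nc_1(Q)\le D_X(P)$ in both cases, and $\lo_n\ge\lo$ follows.

\subsection{Tightness of the Lower Bound}

Let $Q$ be feasible in \eqref{eq:genie} and $m>\mmse_{X|UY}(Q)$. Let $\mathcal{A}\subset\mathbb{R}^3$ be the closure of the set of triples that dominate
\[
 \tfrac1n\bigl(D_X(P),\,D_{Y|X}(P),\,\mmse_{X|Y}(P)\bigr)
\]
coordinatewise for some $n$ and $P$. Independent concatenation of blocks shows that $\mathcal{A}$ is convex. It therefore contains the mean of each of its integrable random elements.

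Apply part 1 of Lemma~\ref{lm:hide} to $Q^{\otimes n}$ with a letterwise dyadic quantizer. Then $\log(\pi r)$ is a sum of $n$ independent, identically distributed, integrable terms. By $\log(1+e^s)\le\log2+s^+$ and the law of large numbers in $L^1$,
\[
 \limsup_{n\to\infty}\tfrac1nE[\log(1+\pi r)]\le\bigl[I(U;X|Y)-H(\bar Y|X)\bigr]^+ .
\]
Under refinement, $H(\bar Y|X)\uparrow H(Y|X)$. By compactness, $\mathcal{A}$ contains a point $(e_1,e_2,m)$ with $e_1\le\eps_1$ and $e_1+e_2\le\eps$. In the same way, Lemma~\ref{lm:code} gives a point $(e_1',e_2',m)$ with $e_2'\le\eps_2$ and $e_1'+e_2'\le\eps$.

If $e_1'\le\eps_1$, the second point meets all three constraints. Otherwise some point on the segment between the two has first coordinate $\eps_1$. Its second coordinate is at most $\eps-\eps_1\le\eps_2$, so it meets them.

Suppose $\eps_2>0$. Moving this point slightly toward the triple of $P^\circ$ makes all three constraints strict. The new point is then approximated by members of $\bigcup_n\cP_n$, so $\inf_n\lo_n\le m$. If $\eps_2=0$, then $\eps=\eps_1$, and the distributions in Lemma~\ref{lm:code} satisfy $D_{Y|X}(P)=0$ almost surely. The same argument then applies with $\mathcal{A}$ built from such distributions only. Finally, $n\lo_n$ is subadditive, so $\lo_n\to\inf_n\lo_n$. This proves \eqref{eq:sharp}.

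In cases (a) and (b), replace $Q$ by a labeled mixture with $P^\circ$ for which $D_X(Q)<\eps_1$, $c(Q)<\eps$, and the MMSE is still below $m$. Since $Q_{XY}\ll P_0$, the assumed absence of atoms carries over to $Q$. Part 2 of Lemma~\ref{lm:hide} gives a $P\in\cP_1$ with MMSE at most $m$, because the constraints it does not control are redundant. Hence $\lo\le\lo_n\le\lo_1\le\lo$.

\subsection{Proof of the Upper Bound}

For $P\in\cP_n$, the marginal $Q_{XY}$ in Section~\ref{ssec:lower} is the average of the $P_{X_iY_i}$. Its three divergences are at most $c_1(Q)$, $c_2(Q)$, and $c(Q)$, so it lies in $\cP_1$. Applying one estimator to every letter gives $\mmse_{X|Y}(P)\le n\mmse_{X|Y}(Q_{XY})\le n\up_1$. Product distributions give $\up_n\ge\up_1$. Theorem~\ref{th:general} is proved.

\subsection{Proof for a Single Ball}

The Gibbs variational principle states that
\[
 E_\nu[h]+\DKL{\nu}{\nu_0}\ge-\log E_{\nu_0}[e^{-h}],
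\]
with equality for $\mathrm{d}\nu\propto e^{-h}\mathrm{d}\nu_0$ when the terms are finite. Applying it first to the conditional distribution of $X$ and then to $Y$ gives
\begin{equation}
 \tfrac\gamma2\mmse_{X|UY}(Q)+c(Q)\ge\Lambda(\gamma)
 \label{eq:gibbs}
\end{equation}
for all genie models and all $\gamma\ne0$. This yields ``$\ge$'' for $\lo$ and ``$\le$'' for $\up_1$ in \eqref{eq:ball}.

Next, $\Lambda(\gamma)$ is the infimum in \eqref{eq:gibbs} even over models with constant $U$. For $\gamma>0$, choose a measurable $z(y)$ that nearly maximizes \eqref{eq:partition}, and tilt $P_0$ by $e^{-\frac\gamma2\lVert x-z(y)\rVert^2}$. For $\gamma<0$, insert the indicator of $\lVert X\rVert\le T$ into \eqref{eq:partition}. Unless it vanishes identically, the resulting function of $z$ is smooth, strictly convex, and coercive. Let $G^T(y)$ be its minimum and $z_T(y)$ its minimizer, which has norm at most $T$. Tilt $P_0$ by $1\{\lVert x\rVert\le T\}\,e^{-\frac\gamma2\lVert x-z_T(y)\rVert^2}$. By the first-order condition, $z_T(Y)$ is the conditional mean of $X$ under the tilted distribution. The left side of \eqref{eq:gibbs} therefore equals $-\log E_{P_0}[G^T(Y)]$. The minima of an increasing family of continuous coercive functions converge to the infimum of the limit, so $G^T\uparrow G_\gamma$. The claim follows by monotone convergence.

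Since $c_1\le c$, labeled mixtures show that $\lo$ is convex in $\eps>0$. It is also finite and nonincreasing. A supporting line at $\eps$, of slope $-\lambda\le0$, gives
\[
 \mmse_{X|Y}(P)+\lambda D_{XY}(P)\ge\lo+\lambda\eps
\]
for every $P$ of finite divergence. Taking $\gamma=2/\lambda$, or $\gamma\to\infty$ if $\lambda=0$, proves the first formula. If $\up_1=\infty$, the second formula is already proved. Otherwise $\up_1$ is a finite, nondecreasing, concave function of $\eps>0$, since the MMSE is concave in $P$. A supporting line of slope $\lambda\ge0$ gives the formula with $\gamma=-2/\lambda$ or $\gamma\to-\infty$. Theorem~\ref{th:ball} is proved.

\subsection{Proof of the Gaussian Bounds}

From here on, $\mu_0=0$ without loss of generality. Up to affine terms, $2d_1$ and $2d_2$ equal $-\log\det A$ and $-\log\det(C-B^\text{T}A^{-1}B)$, and
\begin{equation}
 2d=\tr(\Sigma_0^{-1}\Sigma)-\log\frac{\det C\,\det\Omega}{\det\Sigma_0}-K-M .
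 \label{eq:d}
\end{equation}
Schur complements are matrix concave, so these three functions and $\mathcal{C}$ are convex. The bound $d_1+d_2\le\eps$ confines $\Sigma$ to a compact set of positive definite matrices. The bounds $\Omega\preceq\Xi$ and $\det\Omega\ge e^{-2\eps}\det\Xi$ do the same for $\Omega$.

Let $Q$ be feasible in \eqref{eq:genie}. Since $D_{XY}(Q)<\infty$, the matrix $\Sigma$ of second moments of $(X,Y)$ is finite and positive definite. Let $\Omega=E_Q[\operatorname{Cov}(X|U,Y)]$. Comparison with the estimator $BC^{-1}Y$ gives $\Omega\preceq\Xi$. Let $D^*$ denote divergences from $\cN(0,\Sigma)$. Log-likelihood ratios of centered Gaussians are quadratic forms plus constants, so
\begin{align*}
 D_X(Q)&=d_1(\Sigma)+D^*_X(Q),\\
 D_{Y|X}(Q)&=d_2(\Sigma)+D^*_{Y|X}(Q),\\
 c(Q)&=d_1(\Sigma)+d_2(\Sigma)+D^*_Y(Q)+D^*_{X|Y}(Q|U).
\end{align*}
By the Gaussian maximum entropy bound,
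\begin{align*}
 D^*_{X|Y}(Q|U)&=\tfrac12\log\det(2\pi e\,\Xi)-h(X|U,Y)\\
 &\ge\tfrac12\log(\det\Xi/\det\Omega).
\end{align*}
Thus $(\Sigma,\Omega)\in\mathcal{C}$, and $\tr\Omega=\mmse_{X|UY}(Q)$. With $U$ constant, this applies to every $P\in\cP_1$.

Conversely, let $(\Sigma,\Omega)\in\mathcal{C}$. Take $(X,Y)\sim\cN(0,\Sigma)$ and
\[
 U=(\Omega^{-1}-\Xi^{-1})^{1/2}X+Z,
\]
where $Z$ is independent and standard normal. This genie model has $(c_1,c_2,c)=(d_1,d_2,d)$ and MMSE $\tr\Omega$. Also $\cN(0,\Sigma)\in\cP_1$ has MMSE $\tr\Xi\ge\tr\Omega$. Part 1 of Theorem~\ref{th:gauss} follows.

For part 2, write $\kl(S,S')$ for the divergence of $\cN(0,S)$ from $\cN(0,S')$, and let $L=BC^{-1}-B_0C_0^{-1}$. The chain rule gives
\begin{multline*}
 d=\kl(C,C_0)+\kl(\Omega,\Xi_0)\\
 +\tfrac12\tr\bigl(\Xi_0^{-1}(LCL^\text{T}+\Xi-\Omega)\bigr).
\end{multline*}
By the definition of $\Xi_\pm$,
\[
 \kl(\Omega,\Xi_0)=\kl(\Omega,\Xi_\pm)+\eps-\tfrac{\gamma_\pm}2\tr(\Omega-\Xi_\pm).
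\]
Hence, on $\mathcal{C}$,
\begin{multline*}
 \tfrac{\gamma_\pm}2\tr(\Omega-\Xi_\pm)\ge\kl(C,C_0)+\kl(\Omega,\Xi_\pm)\\
 +\tfrac12\tr\bigl(\Xi_0^{-1}(LCL^\text{T}+\Xi-\Omega)\bigr).
\end{multline*}
The right side is nonnegative and vanishes only at $(\Sigma_\pm,\Xi_\pm)$. Since the extrema in \eqref{eq:program} are attained, the two equivalences follow. The last assertion holds because $d_1(\Sigma_\pm)+d_2(\Sigma_\pm)=\eps$.

\subsection{Proof of the Criterion for Gaussian Extremality}
\label{ssec:criterion}

The ``if'' direction and the last sentence of part 3 follow from $\lo\le\lo_n\le\lo_1$. For the other direction, suppose that no minimizer has $\Omega=\Xi$, and consider any Gaussian member of $\cP_1$, with covariance $\Sigma$. Centering it increases neither $D_X$ nor $D_{Y|X}$. So $(\Sigma,\Xi)\in\mathcal{C}$, and hence $\tr\Xi>\lo$. A member of $\cP_1$ with smaller MMSE is now constructed. The long code of Lemma~\ref{lm:code} is not available at $n=1$ and is replaced by rare large shifts of the input.

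\emph{Step 1: A descent direction.} Move a minimizer of \eqref{eq:program} slightly toward $(\Sigma_0,\Xi_0)$. This gives $(\Sigma',\Omega')\in\mathcal{C}$ with $\tr\Omega'<\tr\Xi$ at which every divergence constraint with positive radius is strict. Put
\[
 (\Sigma(t),\Omega(t))=(1-t)(\Sigma,\Xi)+t(\Sigma',\Omega').
\]
By convexity there is a $\kappa>0$ such that these constraints have slack at least $\kappa t$, and $\tr\Omega(t)\le\tr\Xi-\kappa t$. The matrix $\Xi(t)-\Omega(t)$ is smooth, positive semidefinite, and zero at $t=0$. Hence, as $t\downarrow0$,
\begin{equation}
 \Xi(t)-\Omega(t)=t\,\Xi\Gamma\Xi+O(t^2),\quad \Gamma=\sum_{k=1}^Kw_kw_k^\text{T},
 \label{eq:direction}
\end{equation}
for some vectors $w_k$. With $\tau=\frac12\tr(\Xi\Gamma)$, this gives $d-d_1-d_2=\tau t+O(t^2)$ along the path.

Let $s_i=\lim_{t\downarrow0}(\eps_i-d_i(\Sigma(t)))/t\in[0,\infty]$. By \eqref{eq:radii}, $s_1+s_2\ge\tau+\kappa$. If $\eps_2>0$, both $s_i$ are positive, and there is a $\theta\in[0,1]$ with $\theta\tau<s_1$ and $(1-\theta)\tau<s_2$. If $\eps_2=0$, then $\tau<s_1$; take $\theta=1$. It now suffices to find, for every $\eta>0$ and all small $t$, a distribution $P$ with
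\begin{align}
 D_X(P)&\le d_1(\Sigma(t))+(\theta\tau+\eta)t+o(t),\label{eq:g1}\\
 D_{Y|X}(P)&\le d_2(\Sigma(t))+(1-\theta)\tau t+o(t),\label{eq:g2}\\
 \mmse_{X|Y}(P)&\le\tr\Omega(t)+o(t),\label{eq:g3}
\end{align}
where the remainder in \eqref{eq:g2} is absent if $\theta=1$. Indeed, for small $\eta$ and $t$, such a $P$ lies in $\cP_1$ and has MMSE below $\tr\Xi$.

\emph{Step 2: Rare shifts.} Let $\cN(0,\tilde\Sigma)$ have the same channel as $\cN(0,\Sigma(t))$ and input covariance $\tilde A$, where
\begin{equation}
 \tilde A^{-1}=A(t)^{-1}+\theta t\Gamma,\quad\text{so that}\quad
 \tilde\Xi^{-1}=\Xi(t)^{-1}+\theta t\Gamma .
 \label{eq:tilde}
\end{equation}
Put $\beta_k=w_k^\text{T}(A-\Xi)w_k$ and $\mathcal{K}=\{k:\theta\beta_k>0\}$. For $k\in\mathcal{K}$, fix distinct $\alpha_k\in(0,1)$ with $\sum_{\mathcal{K}}(1-\alpha_k)\beta_k\le2\eta$, and define $p_k\in(0,1/e)$ and $a_k>0$ by
\begin{equation}
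 p_k\log(1/p_k)=\tfrac12\alpha_k\beta_k\theta t,\qquad p_ka_k^2=\theta t .
 \label{eq:spikes}
\end{equation}
Let $J=k\in\mathcal{K}$ with probability $p_k$ and $J=0$ otherwise, and put $a_0=0$, $w_0=0$. Under $P'$, let $X\sim\cN(a_J\tilde Aw_J,\tilde A)$ given $J$, and pass $X$ through the channel of $\cN(0,\Sigma(t))$. Then
\begin{equation}
 E[XX^\text{T}]\preceq\tilde A+\theta t\tilde A\Gamma\tilde A\preceq(\tilde A^{-1}-\theta t\Gamma)^{-1}=A(t).
 \label{eq:moment}
\end{equation}
The channel divergence at input $x$ is a constant plus a positive semidefinite quadratic form in $x$. So \eqref{eq:moment} gives
\begin{equation}
 D_{Y|X}(P')\le d_2(\Sigma(t)).
 \label{eq:p2}
\end{equation}
It also gives
\begin{align}
 D_X(P'|J)&\le d_1(\Sigma(t))+\tfrac12\log\det\bigl(A(t)\tilde A^{-1}\bigr)\notag\\
 &=d_1(\Sigma(t))+\tfrac12\theta t\tr(A\Gamma)+O(t^2).
 \label{eq:p1}
\end{align}

\emph{Step 3: The shifts are decodable.} Let $\nu=\sqrt{\log(1/t)}$ and $b_k=\sqrt{2/\alpha_k}$. By \eqref{eq:spikes}, $p_k=O(t)$, $\log(1/p_k)\sim\nu^2$, and $a_k^2\beta_k\sim b_k^2\nu^2$. Given $J=k$, the output is $\cN(a_k\tilde B^\text{T}w_k,\tilde C)$. Thus $\tilde C^{-1/2}Y$ is a standard normal vector $N$ plus a mean of norm $(b_k+o(1))\nu$ for $k\in\mathcal{K}$, and of norm zero for $k=0$.

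The $b_k$ are distinct and exceed $\sqrt2$. Choose $\zeta>0$ such that the intervals $[b_k-\zeta,b_k+\zeta]$ are disjoint and lie above $\sqrt2+\zeta$. Let $\hat J=k$ if $\lVert\tilde C^{-1/2}Y\rVert/\nu$ falls in the $k$th interval, and $\hat J=0$ otherwise. For small $t$ and some $\chi>0$, Gaussian tail bounds give
\begin{align}
 \Pr[\hat J\ne J]&\le\Pr\bigl[\lVert N\rVert\ge(\sqrt2+\zeta)\nu\bigr]\notag\\
 &\quad+O(t)\Pr\bigl[\lVert N\rVert\ge\zeta\nu/2\bigr]=O(t^{1+\chi}).
 \label{eq:error}
\end{align}
By Fano's inequality, $H(J|Y)=o(t)$. Since $J$, $X$, $Y$ form a Markov chain,
\[
 I(J;X)\ge I(J;Y)\ge\tfrac12\theta t\sum_{k\in\mathcal{K}}\alpha_k\beta_k-o(t).
\]
Subtract this from \eqref{eq:p1}, using \eqref{eq:comp} and $\tr(A\Gamma)-\sum_k\beta_k=2\tau$. It follows that $P'$ satisfies \eqref{eq:g1}.

\emph{Step 4: The remaining budget.} Under $P'$,
\[
 X=\tilde B\tilde C^{-1}Y+a_J\tilde\Xi w_J+W,
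\]
where $W\sim\cN(0,\tilde\Xi)$ is independent of $(J,Y)$. Add the genie $U=((1-\theta)t\Gamma)^{1/2}W+Z$, with an independent standard normal $Z$. Then
\begin{equation}
 I(U;X|Y)\le I(U;W)=(1-\theta)\tau t+O(t^2).
 \label{eq:rest}
\end{equation}
By \eqref{eq:tilde} and \eqref{eq:error}, the estimator $\tilde B\tilde C^{-1}Y+a_{\hat J}\tilde\Xi w_{\hat J}+E[W|U]$ has MSE
\[
 \tr\bigl[(\Xi(t)^{-1}+t\Gamma)^{-1}\bigr]+O(\nu^2t^{1+\chi}),
\]
which is $\tr\Omega(t)+o(t)$ by \eqref{eq:direction}. If $\theta=1$, this estimator does not use $U$, and $P=P'$ satisfies \eqref{eq:g1}--\eqref{eq:g3}. Otherwise apply part 2 of Lemma~\ref{lm:hide} with $\delta=t^2$ and with $m$ equal to this MSE plus $t^2$. The resulting $P$ satisfies \eqref{eq:g1}, \eqref{eq:g3}, and
\[
 D_{Y|X}(P)\le D_{Y|X}(P')+I(U;X|Y)+2t^2 .
\]
By \eqref{eq:p2} and \eqref{eq:rest}, this implies \eqref{eq:g2}. Theorem~\ref{th:gauss} is proved.

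\section{Discussion}
\label{sec:discussion}

The main contributions are the sharp lower bound and the criterion for Gaussian extremality. The upper bounds are included to complete the comparison with \eqref{eq:old}. They rest on familiar arguments, namely moment matching, as in \cite{Fochesato}, and the duality between KL balls and exponential costs \cite{BJP}.

The value $\lo$ is a valid bound at every block length. It is shown to be exact at $n=1$ in cases (a) and (b) of Theorem~\ref{th:general}, which include the setting of \cite{FDP}, and in part 3 of Theorem~\ref{th:gauss}. In the other cases, tightness is claimed only in the sense of \eqref{eq:sharp}. Section~\ref{ssec:erasure} shows that $\lo<\lo_1$ can occur.

\subsection{Connection to Coding With Side Information}

For $\eps_2=0$, the variables $U$, $X$, $Y$ in \eqref{eq:genie} form a Markov chain. Then $\lo$ is the Wyner--Ziv distortion-rate expression \cite{WZ} at rate $\eps-D_X(Q)$, minimized over the input distribution. Uncertainty about the input is thus worth as much as a message of that rate. For $\eps_2>0$, the Markov chain may be violated at the expense of the channel budget.

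Such soft Markov constraints are due to Oohama \cite{Oohama}; see also \cite{TW}. The work closest in method is that of Watanabe \cite{Watanabe}, who determines the strong converse exponent of Wyner--Ziv coding on finite alphabets. Versions of $c$ and $D_X+c_2$ appear in that exponent, and the choice of $S_i$ and the telescoping sum in Section~\ref{ssec:lower} follow his converse. The problem there is to design a code for a fixed source. Here no message is sent and the distribution itself has to be constructed. The entropy term in $c_1$ corresponds to the condition of Cuff and Zhao \cite{CZ} for implicit communication.

Lemma~\ref{lm:hide} combines the purification of randomized strategies \cite{DWW} with a soft covering estimate of the type in \cite{Hayashi}. Superposition codes, as in Lemma~\ref{lm:code}, are known to minimize the MMSE among Gaussian channel codes of a given rate \cite{BS}. Rare shifts of size about $\sqrt{2\log(1/p)}$ are a classical device in sparse estimation \cite{DJHS}. In Section~\ref{ssec:criterion} they are placed just above the detection threshold.

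\subsection{Other Cost Functions}

The proof of Theorem~\ref{th:general} uses only that the squared error is nonnegative, continuous, and additive over letters. The theorem therefore holds verbatim for the Bayes risk of every continuous loss $\ell\colon\mathbb{R}^K\times\mathbb{R}^K\to[0,\infty)$. This covers all $p$th power errors and, after a continuous extension, the error probability on a finite input alphabet.

\section{Examples}
\label{sec:examples}

Below, $\omega(s)$ denotes the solution in $(0,1]$ of $\omega-1-\log\omega=2s$.

\subsection{Uncertain Input in White Gaussian Noise}

Let $P_0$ describe $Y=X+N$ with independent $X\sim\cN(0,I_K)$ and $N\sim\cN(0,\sigma^2I_K)$. Let $\eps_2=0$, $\eps_1=\eps=Ks$, and $\omega=\omega(s)$. On $\mathcal{C}$ one has $B=A$ and $C=A+\sigma^2I_K$, so $d$ is strictly convex in $(A,\Omega)$ by \eqref{eq:d}. The minimizer is unique, since at the midpoint of two minimizers $\Omega$ could be scaled down. By rotational symmetry it has the form $A=aI_K$, $\Omega=vI_K$. The constraints reduce to
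\[
 \frac{\sigma^2e^{a-1-2s}}{a+\sigma^2}\le v\le\frac{\sigma^2a}{a+\sigma^2}.
\]
The best choice is $a=\max\{\omega,1-\sigma^2\}$, so that
\begin{equation}
 \frac{\lo}{K}=
 \begin{cases}
  \dfrac{\omega\sigma^2}{\omega+\sigma^2},&\omega+\sigma^2\ge1,\\[2ex]
  \sigma^2e^{-\sigma^2-2s},&\omega+\sigma^2<1 .
 \end{cases}
 \label{eq:awgn}
\end{equation}
The minimizer has $\Omega=\Xi$ exactly in the first case. By Theorem~\ref{th:gauss}, for every $K\ge1$, a Gaussian input minimizes the MMSE if and only if the signal-to-noise ratio $1/\sigma^2$ is at most $1/(1-\omega)$. The lower bound stated in \cite{SSP} is therefore correct up to this threshold and false above it, already for $K=1$. By Theorem~\ref{th:general}, applied to the scalar model with $n=K$, the second line of \eqref{eq:awgn} is the best replacement that holds in all dimensions.

In comparison, \eqref{eq:old} gives $\omega\sigma^2/(1+\sigma^2)$ per coordinate. For $s=0.5$ and $\sigma^2=0.1$, this is $0.0144$, while \eqref{eq:awgn} is $0.0333$. As $\sigma^2\to0$, the two bounds divided by $\sigma^2$ tend to $\omega=1-2\sqrt s+O(s)$ and to $e^{-2s}=1-2s+O(s^2)$, respectively.

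\subsection{Fewer Observations Than Unknowns}

Let $P_0$ be Gaussian with $K>M$, fix $\eps_1$, and let $\eps_2=\eps$ grow. The pair $(\Sigma_0,e^{-2\eps/K}\Xi_0)$ lies in $\mathcal{C}$, so case (b) of Theorem~\ref{th:general} gives
\[
 \lo_1=\lo\le e^{-2\eps/K}\tr\Xi_0 .
\]
For a Gaussian member of $\cP_1$, the input constraint implies $A\succeq\omega(\eps_1)A_0$, and there is a unit vector $v$ with $B^\text{T}v=0$. Its MMSE is thus at least $v^\text{T}Av\ge\omega(\eps_1)\lambda_{\min}(A_0)$. Hence the best Gaussian distribution misses the infimum by a factor that grows exponentially in $\eps$, while \eqref{eq:program} is exact.

\subsection{Binary Input With Erasures}
\label{ssec:erasure}

Under $P_0$, let $X$ be uniform on $\{-1,1\}$, and let $Y=0$ with probability $p\in(0,1)$ and $Y=X$ otherwise. No Gaussian reference is within finite divergence of this model. Take $\eps_2=0$ and $\eps_1=\eps\le p\log2$. Let
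\[
 \phi(v)=\sum_{j\ge1}\frac{v^j}{2j(2j-1)},\qquad 0\le v\le1,
\]
which is the input divergence of a distribution with squared mean $v$. This function is increasing and convex. For a feasible genie model, put $V=(E[X|U])^2$. The MMSE is $p(1-E[V])$, and
\[
 c(Q)=D_X(Q)+pI(U;X)\ge pE[\phi(V)]\ge p\,\phi(E[V]).
\]
Equality holds if $X$ is uniform and $U$ is its image under a binary symmetric channel. Therefore
\[
 \lo=p\bigl(1-\phi^{-1}(\eps/p)\bigr),
\]
whereas a direct calculation gives $\lo_1=p(1-\phi^{-1}(\eps))>\lo$.

\section{Conclusions and Outlook}
\label{sec:conclusion}

The MMSE bounds of \cite{FDP} have been extended from Gaussian to arbitrary references and refined by separate constraints on the input and the channel. The optimal lower bound has been identified as a genie bound with three divergence costs. For Gaussian references it is a convex program, which improves on \eqref{eq:old} and tells exactly when a Gaussian distribution is extremal. Three questions remain open.
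\begin{itemize}
\item The value of $\lo_1$ has not been determined when the channel constraint is active and no Gaussian distribution is extremal. The simplest instance is the second case of \eqref{eq:awgn} with $K=1$.
\item The proof of \eqref{eq:sharp} does not give the rate at which $\lo_n$ approaches $\lo$.
\item The costs in \eqref{eq:genie} come from the chain rule of the KL divergence. It is not clear what replaces them for other divergences.
\end{itemize}

\end{document}
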